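# Average-distance problem with curvature penalization: dimension of minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the approximation of a compactly supported measure by a curve with free ends, where the $p$-th power of the distance is averaged and both length and integrated squared curvature are penalized. We show that optimal curves can leave the subspace spanned by the data, and we determine how many extra dimensions they may need. For data in $\mathbb R^m$, $m\ge2$, and any $p\ge1$, the minimum over curves in $\mathbb R^d$, $d\ge m+2$, is attained in $\mathbb R^{m+2}$. For some data it is not attained in $\mathbb R^{m+1}$. If $p\ge2$, every minimizer uses at most two extra dimensions. If $1\le p<2$, then for each $d\ge3$ some planar measure has a minimizer spanning $\mathbb R^d$.

## 1. Introduction

The average-distance problem of Buttazzo, Oudet and Stepanov [2] seeks a short connected set close to a given measure. Its version for parameterized curves is related to the principal curves of Hastie and Stuetzle [4]. It was studied by Kégl, Krzyżak, Linder and Zeger [5], by Lu and Slepčev [8], and by Delattre and Fischer [3]. To remove the corners of minimizers, Lu and Slepčev [9] added a curvature penalty, and established existence and $C^{1,1}$ regularity for the following problem.

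Let $\mathcal C_d$ be the set of arc-length parameterized curves $\gamma\in H^2([0,L];\mathbb R^d)$, of any length $L=L(\gamma)\ge0$. Let $\Gamma_\gamma$ denote the image of $\gamma$. We identify $\mathbb R^k$ with $\operatorname{span}(e_1,\dots,e_k)$, and write $\mathcal M_m$ for the set of nonzero finite measures $\mu\geq0$ with compact support in $\mathbb R^m$.

**Problem 1.1.** *Given $d\ge m$, $\mu\in\mathcal M_m$, $\lambda,\varepsilon>0$ and $p\ge1$, minimize over $\mathcal C_d$ the functional*
$$\mathcal E_\mu^{\lambda,\varepsilon,p}(\gamma):=\int d(x,\Gamma_\gamma)^p\,d\mu(x)+\lambda L(\gamma)+\varepsilon\int_0^{L(\gamma)}|\gamma''|^2\,ds .$$

We denote the minimum by $V_d(\mu)$. It is nonincreasing in $d$. Passing from $\mathbb R^m$ to $\mathbb R^d$ merely appends to the data some coordinates which are identically zero. We ask whether this can change the optimal curve, and how many of the new coordinates the curve can use. Accordingly we define the *excess dimension*
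$$\operatorname{ex}(\gamma):=\dim\operatorname{span}(\mathbb R^m\cup\Gamma_\gamma)-m .$$

To our knowledge this question has not been considered. The closest results are of two kinds.

- ($*$) For $\varepsilon=0$, minimizers lie in the convex hull of $\operatorname{supp}\mu$ [8, Lemma 2.2], because projections do not increase length. Orthogonal projections also do not increase the quadratic penalty of a smoothing spline. They can, however, increase the integrated squared curvature.

- ($**$) A single elastica spans at most three dimensions; see Langer and Singer [7] and [11, Theorem 2.4]. The third dimension can lower the energy. Miura [10] proved that the optimal closed curve with a triple point is a non-planar "elastic propeller". Other out-of-plane effects were found by Wojtowytsch [14] and by Miura and Yoshizawa [12].

Neither fact bounds $\operatorname{ex}(\gamma)$. Even for atomic $\mu$, a minimizer can consist of arbitrarily many elastica arcs, each of which might add a direction. Our main result is the following.

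**Theorem 1.2.** *Given $m\ge2$, $p\ge1$ and $\lambda,\varepsilon>0$, the following hold.*

1. *For all $\mu\in\mathcal M_m$ and $d\ge m+2$ we have $V_d(\mu)=V_{m+2}(\mu)$. If $p\ge2$, every minimizer satisfies $\operatorname{ex}(\gamma)\le2$.*
2. *There exists $\mu\in\mathcal M_m$ with $V_{m+2}(\mu)<V_{m+1}(\mu)$.*

For example, the best curve for planar data may require $\mathbb R^4$, and it never requires $\mathbb R^5$. The measure in part 2 can be taken to have a smooth density, or finitely many atoms (Corollary 4.7). The assumption $m\ge2$ is necessary: the projection of a curve onto a line is a segment, so $V_d=V_1$ for collinear data.

The restriction $p\ge2$ in the statement about every minimizer is also sharp.

**Theorem 1.3.** *Given $1\le p<2$, $d\ge3$ and $\lambda,\varepsilon>0$, there exists $\mu\in\mathcal M_2$ for which Problem 1.1 has a minimizer with affine hull $\mathbb R^d$.*

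The upper bound, like the one for elasticae, comes from uniqueness for a linear fourth order equation. Here the data enter through a measure coefficient, and the free end removes two of the four initial values.

Most of the work is in the examples, where global minimizers have to be located. Our building block is the optimal loop of [10]. The idea of cutting a curve at a multiple point and joining such loops at their natural angle also comes from [10].

Section 2 collects preliminary facts. Sections 3 and 4 prove the two parts of Theorem 1.2, and Section 5 proves Theorem 1.3.

## 2. Preliminaries

Let $r=\sqrt{\varepsilon/\lambda}$ and $\tilde\mu=\sqrt{\lambda\varepsilon}\,r^{-p}(x\mapsto rx)_\sharp\mu$. Then
$$\mathcal E_{\tilde\mu}^{\lambda,\varepsilon,p}(r\gamma)=\sqrt{\lambda\varepsilon}\,\mathcal E_\mu^{1,1,p}(\gamma).$$
We may therefore take $\lambda=\varepsilon=1$ in all proofs. We write
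$$J(\gamma):=\int_0^L(1+|\gamma''|^2)\,ds,\qquad \mathcal E_\mu(\gamma):=J(\gamma)+\int d(x,\Gamma_\gamma)^p\,d\mu .$$
Regular $H^2$ curves are identified with their arc-length reparameterizations. For $\phi\in H^2([0,L];\mathbb R^d)$ the first variation is
$$\frac{d}{dt}J(\gamma+t\phi)\Big|_{t=0}=\int_0^L\big(2\gamma''\cdot\phi''+b\,\gamma'\cdot\phi'\big)\,ds,\qquad b:=1-3|\gamma''|^2\in L^1 .\tag{2.1}$$

We say that $\gamma_n\to\gamma$ if the constant speed parameterizations on $[0,1]$ converge in $C^1$. Times on $\gamma_n$ and $\gamma$ are compared through these parameterizations.

**Lemma 2.1.** *Given curves $\gamma_n\in\mathcal C_d$ meeting a fixed ball, with $\sup J(\gamma_n)<\infty$ and $\inf L(\gamma_n)>0$, a subsequence converges to some $\gamma\in\mathcal C_d$ with $J(\gamma)\le\liminf J(\gamma_n)$. If $J(\gamma_n)\to J(\gamma)$, then $J$ also converges on corresponding subarcs.*

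*Proof.* The constant speed parameterizations are bounded in $H^2$, which embeds compactly in $C^1$. The inequality is weak lower semicontinuity. For the last statement, apply it to a subarc and to its complement. ∎

A *loop* is a curve with $L>0$ and $\gamma(0)=\gamma(L)$. Its end tangents need not agree. Miura [10, Proposition 2.6 and Lemma 2.5] proved that every loop in $\mathbb R^d$, $d\geq2$, satisfies
$$L\int_0^L|\gamma''|^2\,ds\ge\varpi^*=28.109\ldots\tag{2.2}$$
Equality holds exactly for one half of a figure-eight elastica. The end tangents of that curve have scalar product
$$c:=2(2m^*-1)^2-1=-0.149\ldots,$$
where $m^*=0.8261\ldots$ is the elliptic parameter solving $K(m^*)=2E(m^*)$. Set
$$w:=2\sqrt{\varpi^*}=10.60\ldots,\qquad R:=20 .$$
We will use that $1<w<R$ and $-\frac12<c<0$. A half figure-eight of length $w/2$ is called a *leaf*. The arithmetic-geometric mean inequality and invariance under isometries give the following form of (2.2).

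**Lemma 2.2.** *Every loop has $J\ge w$, with equality exactly for leaves. Given a point $P$ and unit vectors $u,u'$, there is a leaf at $P$ with initial tangent $u$ and final tangent $u'$ if and only if $u\cdot u'=c$.*

An arc from $P$ to $Q\neq P$ has $J\ge|P-Q|$, with equality only for the segment.

## 3. Two extra dimensions suffice

We treat a slightly more general cost, which will cover $p<2$ by approximation.

**Lemma 3.1.** *Given $\mu\in\mathcal M_m$ and a nondecreasing $\Psi\in C^1([0,\infty))$, let $\gamma$ minimize*
$$J(\gamma)+\int\Psi\big(d(x,\Gamma_\gamma)^2\big)\,d\mu$$
*over $\mathcal C_d$, and assume $L>0$. Then $\Gamma_\gamma\subset\mathbb R^m+\operatorname{span}\big(\gamma(0),\gamma'(0)\big)$.*

*Proof.* Let $\sigma(x)$ be the smallest time at which $\gamma$ is nearest to $x$. This is a Borel function. As in [3, 6], we keep this assignment fixed while varying the curve.

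Fix a unit vector $\mathbf n\perp\mathbb R^m$ and $\psi\in H^2(0,L)$. Put $\zeta:=\gamma\cdot\mathbf n$ and $\gamma_t:=\gamma+t\psi\mathbf n$. The function
$$t\mapsto J(\gamma_t)+\int\Psi\big(|x-\gamma_t(\sigma(x))|^2\big)\,d\mu$$
bounds the energy of $\gamma_t$ from above, with equality at $t=0$. Hence its derivative vanishes at $0$. Since $x\cdot\mathbf n=0$ on $\operatorname{supp}\mu$, formula (2.1) gives
$$\int_0^L(2\zeta''\psi''+b\zeta'\psi')\,ds+\int_{[0,L]}\zeta\psi\,d\omega=0,\qquad \omega:=\sigma_\sharp\big(2\Psi'(d(\cdot,\Gamma_\gamma)^2)\,\mu\big).\tag{3.1}$$
The measure $\omega$ is finite.

Choose $\psi(s)=\int_s^L(t-s)g(t)\,dt$ with $g\in L^2$ arbitrary. By Fubini's theorem, for a.e. $t$,
$$2\zeta''(t)=\int_0^tb\zeta'\,ds-\int_{[0,t]}(t-s)\zeta(s)\,d\omega(s).$$

Now let $\mathbf n$ be orthogonal also to $\gamma(0)$ and $\gamma'(0)$, so that $\zeta(0)=\zeta'(0)=0$. With $M(t):=\max_{[0,t]}|\zeta'|$, we obtain
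$$2|\zeta''(t)|\le\big(\|b\|_{L^1}+L^2\omega([0,L])\big)M(t).$$
Thus $M(t)\le C\int_0^tM$, and Gronwall's lemma gives $\zeta\equiv0$. ∎

*Proof of Theorem 1.2, part 1.* A curve of length zero has excess at most one. For $p\ge2$, Lemma 3.1 with $\Psi(t)=t^{p/2}$ shows that every minimizer has excess at most two. An orthogonal map fixing $\mathbb R^m$ pointwise moves such a curve into $\mathbb R^{m+2}$ and preserves its energy.

For $p<2$ take $\Psi(t)=(\eta+t)^{p/2}$ with $\eta>0$. A minimizer exists by the direct method: a minimizing sequence is bounded, and along a subsequence it either shrinks to a point or satisfies the hypotheses of Lemma 2.1. As above, we can move the minimizer into $\mathbb R^{m+2}$. Since $t^{p/2}\le\Psi(t)\le t^{p/2}+\eta^{p/2}$,
$$V_{m+2}(\mu)\le V_d(\mu)+\eta^{p/2}\mu(\mathbb R^m).$$
Letting $\eta\to0$ concludes the proof. ∎

## 4. Two extra dimensions can be necessary

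Fix $m\ge2$ and $p\ge1$. The construction has three parts.

1. We study an auxiliary problem in which the curve visits given points in a given order, and pays for its direction at each visit. We arrange that the final tangent of every minimizer leaves $\mathbb R^m$.
2. We join two copies of this problem. The connecting loop can be a leaf only if the two copies leave $\mathbb R^m$ in orthogonal directions.
3. We obtain the auxiliary problem, including the order of the visits, as a limit of Problem 1.1.

### 4.1. Chains

For unit vectors $g,u$ and a finite measure $\rho\geq0$ on the unit sphere of $\mathbb R^m$, set
$$A_g(u):=d(g,\mathbb Ru)^p=\big(1-(u\cdot g)^2\big)^{p/2},\qquad A_\rho(u):=\int A_g(u)\,d\rho(g).$$
The function $A_g(u)$ is $p$-Lipschitz in each of $g$ and $u$.

**Definition 4.1.** A *chain* is a list $H=(P_i,\rho_i)_{i=1}^N$, $N\ge2$, of points $P_i\in\mathbb R^m$ and measures $\rho_i$ as above. A *marked curve* for $H$ is a curve $\gamma\in\mathcal C_d$ with times $0=s_1<\dots<s_N=L$ such that $\gamma(s_i)=P_i$. Its energy is
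$$F_H(\gamma):=J(\gamma)+\sum_iA_{\rho_i}(u_i),\qquad u_i:=\gamma'(s_i).$$
We write $W_d(H)$ for the infimum of $F_H$. Closeness of chains refers to convergence of the points and weak convergence of the measures.

**Lemma 4.2.** *Given $d\ge m$, the infimum $W_d(H)$ is attained. If $H_n\to H$ and all these chains have the same points, then minimizers for $H_n$ converge along a subsequence, with their marks, to a minimizer for $H$. The values of $J$ converge as well.*

*Proof.* By (2.2), a bound on $J$ bounds each $s_{i+1}-s_i$ from below. Weak convergence of $\rho$ implies uniform convergence of $A_\rho$. The statements now follow from Lemma 2.1. ∎

In particular, an open condition on $(u_1,\dots,u_N)$ which holds for all minimizers persists under small changes of the measures.

**Lemma 4.3.** *Given unit vectors $u(t)=u+t\dot u+O(t^2)$, the following hold.*

1. *If $0<|u\cdot g|<1$ and $\dot u\cdot g\ne0$, then $A_g(u(t))$ has a nonzero derivative at $t=0$.*
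2. *If $\rho$ has no atoms and is supported in $\mathbb R^k$, and if $u\in\mathbb R^k$ and $\dot u\perp\mathbb R^k$, then $A_\rho(u(t))=A_\rho(u)+o(t)$.*

*Proof.* The first statement is the chain rule. In the second, $u(t)\cdot g=u\cdot g+O(t^2)$ for $g\in\mathbb R^k$. So the difference quotients of $A_g(u(t))$ tend to zero for $g\ne\pm u$. They are uniformly bounded, and dominated convergence applies. ∎

### 4.2. Leaving the span of the data

In this subsection all curves lie in $\mathbb R^{m+2}$, and $a>0$ is arbitrary. Define
$$P_1=P_2=P_3:=-Re_2,\qquad P_4=\dots=P_{m+2}:=0,$$
$$f_1:=e_1,\qquad f_3=f_4:=e_2,\qquad f_{k+3}:=cf_{k+2}+\sqrt{1-c^2}\,e_{k+1}\quad(2\le k<m).$$
For $2\le k\le m$, let $H_k^0$ be the chain with points $P_1,\dots,P_{k+2}$ and measures
$$\rho_2=0,\qquad \rho_i=a\delta_{f_i}\quad(i\ne2).$$

A marked curve for $H_k^0$ consists of $k$ loops and one arc from $P_3$ to $P_4$. Its energy is therefore at least $R+kw$. Equality means that this arc is straight, the loops are leaves, and $u_i=\pm f_i$ for $i\ne2$. By Lemma 2.2, the tangents then satisfy
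$$u_1=\pm e_1,\qquad u_2\cdot u_1=u_2\cdot e_2=c,\qquad u_i=f_i\quad(i\ge3).\tag{4.1}$$
Since $2c^2<1$, such tangents exist, already in $\mathbb R^{m+1}$, and they have $u_2\notin\mathbb R^2$. Hence the minimizers for $H_k^0$ are exactly the equality cases.

The next lemma passes the component of $u_2$ outside the plane along the chain.

**Lemma 4.4.** *Given $2\le k\le m$, there are chains $H_k$ arbitrarily close to $H_k^0$, with the same points and with measures supported in $\mathbb R^k$, such that:*

- *(a) every minimizer has $u_{k+2}\notin\mathbb R^k$;*
- *(b) the orthogonal projection $y$ of $u_{k+2}$ onto $\mathbb R^k$ is the same for all minimizers.*

By (a), $|y|<1$. By Lemma 4.2 and (4.1), $y\to f_{k+2}$ as $H_k\to H_k^0$.

*Proof.* We argue by induction on $k$. For orthonormal vectors $v,\mathbf n$, we write
$$\Omega_{v,\mathbf n}x:=(x\cdot\mathbf n)v-(x\cdot v)\mathbf n$$
for the generator of the rotations in their plane.

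**Step 1. It is enough to obtain (a).** Suppose that a chain close to $H_k^0$ satisfies (a). Choose a basis of unit vectors $g_1,\dots,g_k$ of $\mathbb R^k$ with $g_j\cdot f_{k+2}>0$. Add $\sum_j\beta_j\delta_{g_j}$ to the last measure, where $\beta\in(0,\infty)^k$ is small. By Lemma 4.2, all minimizers satisfy (a) and $g_j\cdot u_{k+2}>0$.

The minimal energy is concave in $\beta$, and every minimizer provides the supergradient $\big(A_{g_j}(u_{k+2})\big)_j$. Choose $\beta$ at which the minimal energy is differentiable. The supergradient is then unique. It determines the positive numbers $g_j\cdot u_{k+2}$, and (b) follows.

**Step 2. The case $k=2$.** Let $\rho_1=a\delta_{e_1}$ and $\rho_2=\eta\delta_{e_2}$. Let $\rho_3=\rho_4$ be the uniform measure of mass $a$ on the arc of the unit circle of $\mathbb R^2$ with center $e_2$ and length $\eta$.

As $\eta\to0$, Lemmas 4.2 and 2.1 give, uniformly over minimizers,
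$$s_4-s_3\to R,\qquad\int_{s_3}^{s_4}|\gamma''|^2\,ds\to0.\tag{4.2}$$
Moreover $u_2\notin\mathbb R^2$ and $0<|u_2\cdot e_2|<1$ for small $\eta$. Suppose that a minimizer has $u_4\in\mathbb R^2$.

We first show that $\gamma([s_3,s_4])\subset\mathbb R^2$. Take a unit vector $\mathbf n\perp\mathbb R^2$, and put $\xi:=\gamma'\cdot\mathbf n$ on $[s_3,s_4]$. Then $\xi(s_4)=0$ and $\int\xi=0$.

Vary this arc by $t\psi\mathbf n$, where $\psi(s_3)=\psi'(s_3)=\psi(s_4)=0$. By Lemma 4.3, the term $A_{\rho_4}(u_4)$ changes by $o(t)$. Writing $\chi=\psi'$ in (2.1), we obtain
$$\int_{s_3}^{s_4}(2\xi'\chi'+b\xi\chi)\,ds=0\qquad\text{for all }\chi\in H^1\text{ with }\chi(s_3)=0,\ \int\chi=0 .$$
Thus $2\xi''=b\xi+C$ for a constant $C$, and $\xi'(s_4)=0$. It follows that $\xi=C\xi_0$, where
$$2\xi_0''=b\xi_0+1,\qquad\xi_0(s_4)=\xi_0'(s_4)=0 .$$
By (4.2), $\|b-1\|_{L^1(s_3,s_4)}\to0$. Gronwall's lemma shows that $\xi_0(s_4-t)$ differs from $\cosh(t/\sqrt2)-1$ by $o(1)$, uniformly. Hence $\int\xi_0>0$ for small $\eta$. Since $\int\xi=0$, we get $C=0$ and $\xi\equiv0$. So the arc lies in $\mathbb R^2$, and in particular $u_3\in\mathbb R^2$.

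Now let $\mathbf n$ be the direction of the component of $u_2$ orthogonal to $\mathbb R^2$, and let $\Omega:=\Omega_{e_2,\mathbf n}$. Define
$$\phi:=\Omega(\gamma-P_1)\ \text{ on }[0,s_3],\qquad \phi:=\psi\mathbf n\ \text{ on }[s_3,s_4],$$
where $\psi$ is smooth, vanishes near $s_4$, and satisfies $\psi(s_3)=0$ and $\psi'(s_3)=-u_3\cdot e_2$. Then $\phi\in H^2$ vanishes at all marks. Along $\gamma+t\phi$ the terms of the energy behave as follows.

- The first variation of $J$ is zero. On $[0,s_3]$ the field is an infinitesimal rotation, and on $[s_3,s_4]$ it is orthogonal to the plane of the arc.
- The term $aA_{e_1}(u_1)$ changes by $O(t^2)$, since $A_{e_1}$ is Lipschitz and invariant under $e^{t\Omega}$.
- The term $A_{\rho_3}(u_3)$ changes by $o(t)$, by Lemma 4.3. The term $A_{\rho_4}(u_4)$ does not change.
- The term $\eta A_{e_2}(u_2)$ has a nonzero derivative, because $\Omega u_2\cdot e_2=u_2\cdot\mathbf n>0$.

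This contradicts minimality, and proves (a) for $k=2$.

**Step 3. From $k$ to $k+1\le m$.** Take $H_k$ close to $H_k^0$ satisfying (a) and (b). Set
$$f:=\frac{c\,y}{|y|^2}+\sqrt{1-\frac{c^2}{|y|^2}}\;e_{k+1}.$$
This is a unit vector close to $f_{k+3}$, and $f\cdot y=c$. Let $H'$ be $H_k$ followed by $(0,a\delta_f)$. Then
$$F_{H'}\ge W_{m+2}(H_k)+w .$$

The problem for $H_k$ is invariant under orthogonal maps fixing $\mathbb R^k$ pointwise. It therefore has a minimizer with $u_{k+2}\perp e_{k+1}$, and hence with $u_{k+2}\cdot f=c$. Appending a leaf attains the lower bound.

Consequently every minimizer for $H'$ is a minimizer for $H_k$ followed by a leaf with final tangent $\pm f$. The sign is $+$, since $u_{k+2}\cdot f$ is close to $c\neq0$. Thus $u_{k+2}\cdot f=c$, which forces $u_{k+2}\perp e_{k+1}$. In view of (a),
$$u_{k+2}\notin\mathbb R^{k+1},\qquad 0<|u_{k+2}\cdot f|<1.\tag{4.3}$$

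We perturb $H'$ in two ways. We add $\eta\delta_f$ to $\rho_{k+2}$, and we replace the last measure $a\delta_f$ by a nearby measure on the unit sphere of $\mathbb R^{k+1}$ without atoms. For small perturbations, (4.3) still holds for all minimizers.

Suppose that one of them has $u_{k+3}\in\mathbb R^{k+1}$. Let $\mathbf n$ be the direction of the component of $u_{k+2}$ orthogonal to $\mathbb R^{k+1}$. Rotate the whole curve by $e^{t\Omega}$, where $\Omega:=\Omega_{e_{k+1},\mathbf n}$.

This rotation fixes $\mathbb R^k$, so it preserves the marks, $J$, and all terms inherited from $H_k$. The term involving $u_{k+3}$ changes by $o(t)$, by Lemma 4.3. The added term $\eta A_f(u_{k+2})$ has a nonzero derivative, because
$$\Omega u_{k+2}\cdot f=(u_{k+2}\cdot\mathbf n)(e_{k+1}\cdot f)>0 .$$
This contradiction proves (a) for $k+1$, and Step 1 completes the induction. ∎

### 4.3. Joining two copies

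The vectors $f_{m+2}$ and $e_1$ are orthonormal. Let $S_\theta$ be the rotation by the angle $\theta$ in their plane, fixing its orthogonal complement. Put $\theta_0:=\arccos c$ and $N:=2m+4$.

Let $H$ be a chain with the points of $H_m^0$. Its *double* $D(H,\theta)$ is the chain with $N$ entries which begins with $H$ and satisfies
$$P_{N+1-i}:=-S_\theta P_i,\qquad\rho_{N+1-i}:=(S_\theta)_\sharp\rho_i\qquad(1\le i\le m+2).$$

**Lemma 4.5.** *Given $a>0$, there are pairs $(H,\theta)$ arbitrarily close to $(H_m^0,\theta_0)$ whose double $D$ satisfies $W_{m+2}(D)<W_{m+1}(D)$.*

*Proof.* Take $H=H_m$ and $y$ from Lemma 4.4. Since $f_{m+2}\cdot S_\theta f_{m+2}=\cos\theta$ and $y$ is close to $f_{m+2}$, there is $\theta$ close to $\theta_0$ with
$$y\cdot S_\theta y=c .$$

A marked curve for $D$ consists of a marked curve for $H$, a loop, and the reversed image under $-S_\theta$ of a second marked curve for $H$. Hence, in $\mathbb R^{m+2}$,
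$$F_D\ge2W_{m+2}(H)+w .$$
Equality holds exactly when both marked curves are minimizers and the loop is a leaf.

If both are minimizers, the end tangents of the loop are $y+z$ and $S_\theta y+z'$, where
$$z,z'\perp\mathbb R^m,\qquad|z|=|z'|=\sqrt{1-|y|^2}>0 .$$
Their scalar product is $c+z\cdot z'$. So the loop can be a leaf if and only if $z\perp z'$. In $\mathbb R^{m+2}$ this is achieved by rotating one minimizer about $\mathbb R^m$. In $\mathbb R^{m+1}$ it is impossible. Since $W_{m+1}(D)$ is attained, the inequality is strict. ∎

We record three properties of the reference chain $D^0:=D(H_m^0,\theta_0)$. Call the indices $2$ and $N-1$ *weak*, and the others *stiff*. Put $f_{N+1-i}:=S_{\theta_0}f_i$ for stiff $i\le m+2$.

First, by (4.1) and $f_{m+2}\cdot f_{m+3}=c$, the chain $D^0$ has a marked curve in $\mathbb R^{m+1}$ with energy
$$J_0:=2R+(N-3)w.\tag{4.4}$$

Second, $e_2\cdot S_{\theta_0}e_2\ge c>-\frac12$, and therefore
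$$|P_1-P_N|>R.\tag{4.5}$$

Third, for $4\le i<j\le N-3$,
$$|f_i\cdot f_j|<1,\qquad\text{and}\qquad|f_i\cdot f_j|=|c|\ \text{ only if }j=i+1.\tag{4.6}$$
Indeed, for $4\le i,j\le m+2$ and $l:=m+2-\max(i,j)$, one computes
$$f_i\cdot f_j=c^{|i-j|},\qquad f_i\cdot S_{\theta_0}f_j=c^{|i-j|}\big(1-(1-c)c^{2l}\big).$$
The last factor equals $c$ if $l=0$, and lies in $(\frac12,1)$ if $l\ge1$. Since $|c|<\frac12$, this gives (4.6).

### 4.4. From chains to measures

Fix a unit vector $q\in\mathbb R^m$ such that
$$|q\cdot f_i|\notin\{|c|,1\}\quad\text{for all stiff }i.\tag{4.7}$$
For a unit vector $g$, let $\nu_g$ be $\frac{p+1}2$ times the length measure on the segment $[-g,g]$. Given a double $D=(P_i,\rho_i)_{i=1}^N$ and $r>0$, define
$$\nu_i:=\delta_0+\int\nu_g\,d\rho_i(g),\qquad x_i^r:=P_i+i\sqrt r\,q,\qquad\mu_r:=r^{-p}\sum_{i=1}^N(x\mapsto x_i^r+rx)_\sharp\nu_i .$$
Then $\mu_r\in\mathcal M_m$, and
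$$\mathcal E_{\mu_r}(\gamma)=J(\gamma)+\sum_i\int d\Big(x,\frac{\Gamma_\gamma-x_i^r}r\Big)^p\,d\nu_i(x).\tag{4.8}$$
For a line $\ell$ with direction $u$, convexity and the central symmetry of $\nu_i$ give
$$\int d(x,\ell)^p\,d\nu_i\ge\int d(x,\mathbb Ru)^p\,d\nu_i=A_{\rho_i}(u).\tag{4.9}$$

**Lemma 4.6.** *There exist $a>0$ and a neighborhood of $(H_m^0,\theta_0)$ such that, for the double $D$ of any pair in this neighborhood,*
$$\lim_{r\to0}V_d(\mu_r)=W_d(D),\qquad d\in\{m+1,m+2\}.$$

*Proof.* **Step 1. Upper bound.** Take a minimizer for $D$. Add $\sqrt r\,\chi q$ to it, where $\chi$ is smooth and equals $i$ near $s_i$. Prolong both ends by straight segments of length $r$.

The new curve passes through $x_i^r$ with tangent $u_i$, and $J$ changes by $o(1)$. The $i$-th rescaled curve in (4.8) contains an arc converging to $[-u_i,u_i]$. Since $\nu_i$ is supported in the unit ball,
$$\limsup_{r\to0}V_d(\mu_r)\le W_d(D).$$

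**Step 2. Blow-up of minimizers.** Choose $r_n\to0$ realizing the lower limit of $V_d(\mu_r)$, and let $\gamma_n$ be minimizers. The atom $\delta_0$ of $\nu_i$ forces $\gamma_n$ to pass within $O(r_n)$ of $x_i^{r_n}$. By Lemma 2.1 we may assume $\gamma_n\to\gamma$.

The set $Z:=\gamma^{-1}(\{P_1,0,P_N\})$ is finite, since each arc between two of its elements has $J\ge w$. Around the times $t\in Z$ choose disjoint intervals $I_t$ on which $|\gamma'-\gamma'(t)|<\frac14$. For large $n$, the curves $\gamma_n$ are uniformly bi-Lipschitz on each $I_t$. Outside these intervals they stay away from $P_1$, $0$ and $P_N$.

Consider the rescaled arcs $(\gamma_n(I_t)-x_i^{r_n})/r_n$. Passing to a subsequence, the point of each such arc nearest to the origin either converges or tends to infinity. Let $T_i\subset Z$ be the set of times for which it converges. Then $T_i\ne\emptyset$ and $\gamma=P_i$ on $T_i$.

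Points of a rescaled arc which remain bounded have parameters that tend to $t$ and differ by $O(r_n)$. By $C^1$ convergence, their limits lie on a line $\ell_{i,t}$ with direction $\gamma'(t)$. Fatou's lemma in (4.8) yields
$$G:=J(\gamma)+\sum_i\int d\Big(x,\bigcup_{t\in T_i}\ell_{i,t}\Big)^p\,d\nu_i\le\liminf_{r\to0}V_d(\mu_r)\le W_d(D).\tag{4.10}$$
Moreover
$$t\in T_i\cap T_j,\ i\ne j\quad\Longrightarrow\quad\gamma'(t)=\pm q,\tag{4.11}$$
because in this case $\gamma_n$ has a chord $(i-j)\sqrt{r_n}\,q+O(r_n)$ with parameters tending to $t$.

By (4.9) and (4.10), it remains to prove the following: each $T_i$ is a singleton $\{t_i\}$, and $t_1<\dots<t_N$, possibly after reversing $\gamma$. Then $G\ge F_D(\gamma|_{[t_1,t_N]})\ge W_d(D)$.

**Step 3. Choice of constants.** Among the vectors $f_i$ and $q$, finitely many relations of the form $|u\cdot v|\ne|c|$ or $|u\cdot v|\ne1$ hold. Fix $\tau>0$ so small that they persist when these unit vectors and $c$ are moved by at most $2\tau$.

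By Lemmas 2.1 and 2.2 and by (4.5), there is $0<\tau'<\min\{1,R-w\}$ with these properties:

- a loop with $J\le w+\tau'$ has end tangents whose scalar product is within $\tau$ of $c$;
- an arc with chord of length $R$ and $J\le R+\tau'$ has end tangents within $\tau$ of the direction of its chord;
- $|P_1-P_N|>R+\tau'$ for $\theta$ near $\theta_0$.

Put $M:=1+(J_0+1)/w$. Suppose that the direction of a line is at distance at least $\tau/2$ from $\pm g$. Then the part of $[-g,g]$ within distance $h$ of the line has length at most $Ch/\tau$. Taking $h=\tau/(CM)$, we find $\beta>0$, depending only on $\tau,M,p$, such that
$$\int d(x,U)^p\,d\nu_g\ge\beta\tag{4.12}$$
for every union $U$ of at most $M$ such lines.

Fix $a$ with $a\beta/2>J_0+1$. Finally, take the neighborhood so small that the third property above holds, and
$$|S_\theta e_2-S_{\theta_0}e_2|\le\tau,\qquad\rho_i\big(B(f_i,\tau/2)\big)\ge a/2\ \text{ for stiff }i,\qquad W_d(D)\le J_0+\tau'.$$
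The last bound is obtained by slightly deforming the curve in (4.4). In particular $G\le J_0+\tau'$ and $\#Z\le M$.

**Step 4. The order of the visits.** By (4.12) and the choice of $a$, each stiff $i$ has a time $t_i\in T_i$ with $\gamma'(t_i)$ within $\tau$ of $\pm f_i$. By (4.7) and (4.11), this time lies in no other $T_j$. For the weak indices choose any $t_i\in T_i$. These two times differ, since $P_2\ne P_{N-1}$. So $t_1,\dots,t_N$ are distinct.

Cut $\gamma$ at the times of $Z$. There are at least $N-1$ arcs between consecutive times, and at least two of them are not loops. Loops have $J\ge w$, and the other arcs have $J\ge R$. Since $J(\gamma)\le J_0+\tau'$, we conclude:

- $Z=\{t_1,\dots,t_N\}$;
- exactly two arcs are not loops, and, after reversing $\gamma$ if necessary, they go from $P_1$ to $0$ and from $0$ to $P_N$;
- every arc is within $\tau'$ of its lower bound.

The three visits to $P_1$ thus come first. The times $t_1,t_3$ are not consecutive, because $f_1\cdot f_3=0$. The last of the three visits has tangent close to $e_2$, so it is $t_3$. Hence $t_1<t_2<t_3$. In the same way $t_{N-2}<t_{N-1}<t_N$.

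The first visit to $0$ has tangent close to $e_2=f_4$, so by (4.6) it is $t_4$. Consecutive visits to $0$ have tangents with scalar product close to $c$. By (4.6), they occur in the order $t_4,t_5,\dots,t_{N-3}$.

Finally, if $t_j\in T_i$ with $i\ne j$, then $j$ is weak and $\gamma'(t_j)=\pm q$. But $t_j$ is adjacent to a stiff visit, and the scalar product of the two tangents is within $\tau$ of $c$. This contradicts (4.7). Hence $T_i=\{t_i\}$ for every $i$. ∎

*Proof of Theorem 1.2, part 2.* Take $a$ and the neighborhood from Lemma 4.6. In this neighborhood choose a pair given by Lemma 4.5. Then $V_{m+2}(\mu_r)<V_{m+1}(\mu_r)$ for all small $r$. ∎

### 4.5. Consequences of Theorem 1.2

The measures just constructed are singular, but the strict inequality is stable under perturbation of the data.

**Corollary 4.7.** *Given $m\ge2$, $p\ge1$ and $\lambda,\varepsilon>0$, there is $\mu\in\mathcal M_m$ with a smooth density on $\mathbb R^m$ such that $V_{m+2}(\mu)<V_{m+1}(\mu)$. Let $\mu_n$ be the empirical measures of an independent sample from $\mu/\mu(\mathbb R^m)$, normalized to have the mass of $\mu$. Then, almost surely, $V_{m+2}(\mu_n)<V_{m+1}(\mu_n)$ for all large $n$.*

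*Proof.* Let $\mu_n\rightharpoonup\mu\ne0$, with all supports in a fixed ball. Comparison with a point bounds the minimal energies, so all minimizers lie in a fixed larger ball. For curves in that ball, the functions $d(\cdot,\Gamma_\gamma)^p$ are uniformly bounded and uniformly Lipschitz on the supports. Hence the energies converge uniformly on these curves, and $V_d(\mu_n)\to V_d(\mu)$.

Apply this first to mollifications of the measure from Theorem 1.2, and then to empirical measures. ∎

## 5. Exponents below two

For $p<2$ the measure $\omega$ in (3.1) need not be finite. We show that a minimizer can then leave the plane of the data and later run inside it along a whole segment. The pieces between such segments can be rotated independently.

The vanishing on a segment is analogous to the compact support property for higher order equations with a sublinear term, studied by Bernis [1]. We obtain it by Widman's hole-filling device [13].

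*Proof of Theorem 1.3.* Let $K:=d-2$. Let $\Sigma\subset\mathbb R^2$ be the staircase with vertices $Q_0,\dots,Q_{K+1}$, whose sides $Q_j-Q_{j-1}$ are alternately $Re_1$ and $Re_2$. Set
$$q:=\frac{e_1+e_2}{\sqrt2},\qquad\Sigma_r:=\Sigma\cup\{Q_j+rq:1\le j\le K\},\qquad J_1:=(K+1)R+2Kw .$$

Call a *model curve* any curve in $\mathcal C_d$ which runs once along $\Sigma$ and makes two leaves at each interior vertex. It has $J=J_1$. Up to orientation, the tangent $u$ between two consecutive leaves satisfies $u\cdot e_1=u\cdot e_2=c$. Since $2c^2<1$, model curves exist, and they leave $\mathbb R^2$ at every interior vertex.

Displacing a model curve by $rq$ near each of its middle visits gives curves which contain $\Sigma_r$ and have $J=J_1+o(1)$ as $r\to0$.

**Claim 1.** *If $r_n\to0$, $\Sigma_{r_n}\subset\Gamma_{\gamma_n}$ and $\limsup J(\gamma_n)\le J_1$, then a subsequence of $\gamma_n$ converges to a model curve.*

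Let $\gamma$ be a limit given by Lemma 2.1. It contains $\Sigma$ and visits each vertex finitely many times. At an interior vertex $Q_j$ it therefore has a visit with tangent $\pm e_1$ and a visit with tangent $\pm e_2$.

Suppose that there is no third visit. For large $n$, the part of $\Gamma_{\gamma_n}$ in a fixed small ball around $Q_j$ lies in two compact arcs. The chords of the first make an angle less than $\pi/8$ with the $e_1$-axis, and those of the second with the $e_2$-axis.

The second arc meets the horizontal side at most once. So the first arc contains the rest of that side near $Q_j$, and hence contains $Q_j$. Likewise the second arc contains $Q_j$. Then neither arc can contain $Q_j+r_nq$, a contradiction.

Thus $\gamma$ has at least $3K+1$ arcs between consecutive visits to vertices. At least $K+1$ of them join distinct vertices. Since $R>w$, this gives $J(\gamma)\ge J_1$. Non-adjacent vertices are more than $R$ apart, so equality forces $\gamma$ to be a model curve. This proves the claim.

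Now put
$$\mu_{r,\Lambda}:=\Lambda\Big(\mathcal H^1|_\Sigma+\sum_{j=1}^K\delta_{Q_j+rq}\Big).$$
The displaced model curves show that $V_d(\mu_{r,\Lambda})\le J_1+o(1)$ as $r\to0$, uniformly in $\Lambda$. For fixed $r$ and $\Lambda\to\infty$, minimizers converge along a subsequence to a curve containing $\Sigma_r$.

By Claim 1 and a diagonal argument, there are $r_n\to0$, $\Lambda_n\to\infty$ and minimizers $\gamma_n$ for $\mu_{r_n,\Lambda_n}$ which converge to a model curve. By lower semicontinuity,
$$J(\gamma_n)\to J_1,\qquad\int d(x,\Gamma_{\gamma_n})^p\,d\mu_{r_n,\Lambda_n}\to0.\tag{5.1}$$

**Claim 2.** *For large $n$, the curve $\gamma_n$ runs along each side of $\Sigma$ in a neighborhood of its midpoint.*

Use coordinates $(x,y)\in\mathbb R\times\mathbb R^{d-1}$ centered at a midpoint, with the side on the $x$-axis. The leaves and the other sides are at distance more than $5$ from the midpoint. Hence, for large $n$, the only part of $\gamma_n$ near $[-2,2]\times\{0\}$ is the graph of a function $y=y(x)$, which tends to zero in $C^1$. In particular
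$$\tfrac12|y(x)|\le d\big((x,0),\Gamma_{\gamma_n}\big)\qquad(|x|\le1).$$

The value of $J$ on a graph is $\int(1+G_y)\,dx$, where
$$G_y:=\sqrt{1+|y'|^2}-1+\frac{(1+|y'|^2)|y''|^2-(y'\cdot y'')^2}{(1+|y'|^2)^{5/2}} .$$
One always has $G_y\le|y'|^2+|y''|^2$. If $|y'|\le1$, then also $G_y\ge\frac18(|y'|^2+|y''|^2)$. Define
$$\Phi(t):=\int_{-t}^t\big(\Lambda_n|y|^p+|y'|^2+|y''|^2\big)\,dx,\qquad\tfrac12\le t\le1 .$$
By (5.1) and Lemma 2.1, $\Phi(1)\to0$ as $n\to\infty$.

Fix $t$ with $\Phi(t)>0$, and set $h=h(t):=(2\Phi(t))^{(2-p)/8}$. For large $n$ we have $h\le\frac14$, $|y|\le1$ and $\Lambda_n\ge1$. Then $\max_{[-t,t]}|y|^2\le2\Phi(t)$, and consequently
$$|y|\le h,\qquad h^{-4}|y|^2\le|y|^p\qquad\text{on }[-t,t].\tag{5.2}$$

Assume $t-2h\ge\frac12$. Replace $y$ by $\chi y$, where $\chi$ is a standard cutoff equal to $0$ for $|x|\le t-2h$ and to $1$ for $|x|\ge t-h$.

This does not increase the distance from any data point outside $[-t,t]\times\{0\}$. Indeed, for a point of the same side, (5.2) shows that one of $(\pm t,y(\pm t))$ is at least as near as any removed point. All other data points are close to $\Gamma_{\gamma_n}$ and far from the removed arc.

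For $|x|\le t$, the new distance from $(x,0)$ is at most $|\chi y(x)|$. Minimality therefore gives
$$\Phi(t)\le C\int_{t-2h\le|x|\le t}\big(\Lambda_n|y|^p+|y''|^2+h^{-2}|y'|^2+h^{-4}|y|^2\big)\,dx,$$
with $C$ independent of $n$ and $t$. On intervals of length $2h$ one has the interpolation inequality
$$h^{-2}\int|y'|^2\le C\int\big(|y''|^2+h^{-4}|y|^2\big).$$
Together with (5.2), it yields $\Phi(t)\le C\big(\Phi(t)-\Phi(t-2h)\big)$. That is,
$$\Phi\big(t-2h(t)\big)\le\vartheta\,\Phi(t)$$
for a constant $\vartheta<1$.

Iterate this from $t_0=1$, with $t_{k+1}=t_k-2h(t_k)$. We get $\Phi(t_k)\le\vartheta^k\Phi(1)$. Since $p<2$, for large $n$
$$\sum_k2h(t_k)\le C\,\Phi(1)^{(2-p)/8}<\tfrac12 .$$
The iteration thus stays in $[\frac12,1]$, and $\Phi(\frac12)=0$. This proves the claim.

Fix a large $n$, and cut $\gamma_n$ at the midpoints of the sides. The piece around $Q_j$ is close to the corresponding piece of a model curve, so it contains a point outside $\mathbb R^2$. Apply to this piece an orthogonal map which fixes $\mathbb R^2$ pointwise and sends that point into $\mathbb R^2+(0,\infty)e_{j+2}$.

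By Claim 2, the new pieces join to form a curve in $\mathcal C_d$. It has the same value of $J$ as $\gamma_n$, and the same distance from every point of $\mathbb R^2$. It is therefore a minimizer. It contains a horizontal and a vertical segment of $\mathbb R^2$, and a point of $\mathbb R^2+(0,\infty)e_k$ for each $3\le k\le d$. Hence its affine hull is $\mathbb R^d$. ∎

## References

[1] F. Bernis, *Compactness of the support for some nonlinear elliptic problems of arbitrary order in dimension N*, Comm. Partial Differential Equations 9 (1984), 271–312.

[2] G. Buttazzo, E. Oudet and E. Stepanov, *Optimal transportation problems with free Dirichlet regions*, Progr. Nonlinear Differential Equations Appl. 51 (2002), 41–65.

[3] S. Delattre and A. Fischer, *On principal curves with a length constraint*, Ann. Inst. Henri Poincaré Probab. Stat. 56 (2020), 2108–2140.

[4] T. Hastie and W. Stuetzle, *Principal curves*, J. Amer. Statist. Assoc. 84 (1989), 502–516.

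[5] B. Kégl, A. Krzyżak, T. Linder and K. Zeger, *Learning and design of principal curves*, IEEE Trans. Pattern Anal. Mach. Intell. 22 (2000), 281–297.

[6] F. Kobayashi, J. Hayase and Y.-H. Kim, *Monge–Kantorovich fitting with Sobolev budgets*, arXiv:2409.16541.

[7] J. Langer and D. A. Singer, *The total squared curvature of closed curves*, J. Differential Geom. 20 (1984), 1–22.

[8] X. Y. Lu and D. Slepčev, *Average-distance problem for parameterized curves*, ESAIM Control Optim. Calc. Var. 22 (2016), 404–416; arXiv:1411.2673.

[9] X. Y. Lu and D. Slepčev, *Average-distance problem with curvature penalization for data parameterization: regularity of minimizers*, ESAIM Control Optim. Calc. Var. 27 (2021), Paper No. 8; arXiv:2012.14532.

[10] T. Miura, *Li–Yau type inequality for curves in any codimension*, arXiv:2102.06597.

[11] T. Miura, *Elastic curves and self-intersections*, arXiv:2408.03020.

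[12] T. Miura and K. Yoshizawa, *General rigidity principles for stable and minimal elastic curves*, arXiv:2301.08384.

[13] K.-O. Widman, *Hölder continuity of solutions of elliptic systems*, Manuscripta Math. 5 (1971), 299–308.

[14] S. Wojtowytsch, *Confined elasticae and the buckling of cylindrical shells*, arXiv:1812.05045.
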